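# Every PMI Probing Design Has a Blind Channel: A Sharp Complex Plank Theorem for the Phaseless Gumbel–Softmax Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a base station can choose its probing matrices so that every channel produces a near tie between the two best codewords. At low temperature, the Fisher information of the phaseless Gumbel–Softmax index model comes from such near ties. We prove that, for any $K$ probing matrices and any codebook of coherence $\mu$, there is a unit channel whose winning codeword beats every competitor by at least $(1-\mu)/K$ under every matrix. The bound is independent of the dimension and of the codebook size. For orthonormal codebooks, the value $1/K$ is exact in large dimension and optimal within a factor $2\pi/3$ in every dimension. The method also gives plank theorems for projections that contain both Ball's complex plank theorem and Bang's theorem for Euclidean balls. Consequently, at signal-to-temperature ratio $\beta$, uniform recovery needs a number of rounds exponential in $\beta/K$, even with adaptive scheduling. For orthonormal codebooks, a design built from Haar-random loops matches this exponent up to the logarithm of the codebook size. In fixed dimension, $\Theta(\beta/\log\beta)$ distinct matrices are therefore necessary and sufficient for recovery from polynomially many rounds.

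## 1 Introduction

We consider the phaseless Gumbel–Softmax index model of Chen, Hu, Jiang, Meng, Wei and Zhang [4]. A base station and a user share unit codewords $v_1,\dots,v_N\in\mathbb C^p$. The base station stores a *library* of matrices $Q_1,\dots,Q_K\in\mathbb C^{d\times p}$ with orthonormal columns, which defines the measurement vectors $a_{k,i}=Q_kv_i$. In round $t$ it probes the unknown channel $h\in\mathbb C^d$ with $Q_{k_t}$ and receives

$$
I_t=\arg\max_{i\in[N]}\left\{\frac{|a_{k_t,i}^{\mathsf H}h|^2}{\tau}+g_{t,i}\right\},\qquad t=1,\dots,T. \tag{1.1}
$$

Here $\tau>0$ is the temperature and the $g_{t,i}$ are independent standard Gumbel variables. An arbitrary fixed design corresponds to $K=T$. Without noise, (1.1) returns the precoding matrix indicator (PMI) used in limited-feedback systems. The winning gain is the channel quality indicator (CQI),

$$
\eta_k(h)=\max_{i\in[N]}|a_{k,i}^{\mathsf H}h|^2 .
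$$

When one codeword wins by much more than $\tau$, the report is almost deterministic. It then barely responds to a small rotation of $h$, or to a doubling of its norm. A channel with a clear winner under *every* matrix is thus a blind spot of the library. This leads to the question studied here:

*How close to a tie can $K$ probing matrices force every channel to come?*

One might expect a large codebook to help, since more competitors create more near ties. We show that the answer has order $1/K$ for every orthonormal codebook, whatever its size and whatever the dimension.

### 1.1 Related Work

**Estimation from indices.** The parameter-error bounds of [4] rest on a weighted Fisher-frame condition. For channels of norm at most $R$, it is verified there for independent Haar probing with a lower constant of order $d^{-2}e^{-2R^2/\tau}$. That paper does not ask how much of the exponential loss is unavoidable. Noiseless index observations under random designs are studied in [13, 5]. The effect of temperature on logistic regression with Gaussian covariates is studied in [9, 12]. Our lower bounds concern every design.

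**Linear and holomorphic planks.** Bang [3] solved the plank problem by maximizing over a family of choices and then exchanging one choice. Versions with more than two alternatives are due to Kadets [11] and Ambrus [1]. Applied to the matrices $a_{k,i}a_{k,i}^{\mathsf H}$, this argument gives a positive semidefinite matrix of trace one with all margins at least $(1-\mu^2)/K$. Its rank can be as large as $K$, so it need not describe a channel.

Ball's complex plank theorem [2] gives a unit vector whose gain on each of $K$ prescribed unit vectors is at least $1/K$. It does not control the competing gains. Ortega-Moreno [15] reproved it by maximizing a product of gains. Glazyrin, Karasev and Polyanskii [8] introduced a Gaussian weight and extended the theorem to zero sets of arbitrary complex polynomials. Our proof borrows the product from [2, 15], the Gaussian weight from [8], and the exchange of one choice from [3].

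**Quadratic planks.** For $N=2$ our question asks for a unit vector on which $K$ indefinite Hermitian forms are all large in modulus. Müller [14] and Drnovšek and Müller [6] studied this for general operators, with a general bound of order $K^{-2}$. For orthonormal codebooks, the real polynomial plank theorem of [7], applied to the product of all gain differences, gives a margin of order $(KN^2)^{-2}$. A union bound over a random channel gives order $1/(dK)$ when $N=2$. To our knowledge, a dimension-free bound of order $1/K$ is new even for $N=2$.

### 1.2 Main Contributions

- **A sharp margin theorem.** Any unit channel maximizing the product of the CQIs has margin at least $(1-\mu)/K$ under every matrix (Theorem 3.1). For orthonormal codebooks this is exact when $d\ge KN$, and optimal up to an absolute constant for all $d,N,K$ (Theorem 3.2).
- **Plank theorems for projections.** The method separates entire rankings and avoids prescribed intervals, for projections of any rank and with optimal constants (Theorem 3.3).
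- **The number of probing matrices needed at low temperature.** Every library has a channel with exponentially small Fisher information, and adaptive scheduling cannot compensate (Theorem 3.4). A library of Haar loops attains the resulting exponent up to a factor $O(\log N)$ (Theorem 3.5 and Corollary 3.6).

**Analytical challenges.** A tie set is a real hypersurface, so theorems about holomorphic zero sets do not apply to it. Bang's additive exchange does not apply either, because it destroys the rank-one structure. We carry out the exchange in the coordinates $\log|a_{k,i}^{\mathsf H}x|^2$. After maximization over phases, the contribution of all the other matrices is convex in these coordinates. A supporting hyperplane then reduces the exchange to a one-variable inequality for $s\log s$.

### 1.3 Notation and Organization

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle X,Y\rangle=\operatorname{tr}(XY)$ for Hermitian matrices. The set $\mathrm{St}(d,N)$ consists of the complex $d\times N$ matrices with orthonormal columns. Put

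$$
A_{k,i}=a_{k,i}a_{k,i}^{\mathsf H},\qquad \operatorname{dist}(x,h)=\min_\phi\|e^{\mathrm i\phi}x-h\|,\qquad \beta=R^2/\tau,
$$

where $R$ bounds the channel norm. The letters $C$ and $c$ denote positive absolute constants.

**Organization.** Section 2 defines the margin. Section 3 states the results, and Section 4 gives examples. Sections 5 and 6 prove the theorems and the lemmas. Section 7 lists open questions.

## 2 The PMI Margin

Throughout, $N\ge2$, $2\le p\le d$, and the coherence $\mu=\max_{i\ne j}|v_i^{\mathsf H}v_j|$ is less than one.

For $M\succeq0$, let $\operatorname{mar}_k(M)$ be the largest of the gains $\langle A_{k,i},M\rangle$ minus the second largest. Equivalently,

$$
\operatorname{mar}_k(M)=\max_i\min_{j\ne i}\langle A_{k,i}-A_{k,j},M\rangle .
$$

We write $\operatorname{mar}_k(x)$ for $\operatorname{mar}_k(xx^{\mathsf H})$. Let $q_k(\cdot\,;M)$ be the probability vector proportional to $\exp(\langle A_{k,i},M\rangle/\tau)$. A report under $Q_k$ has law $q_k(\cdot\,;hh^{\mathsf H})$. If $i$ is the winner and $j$ the runner-up, then

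$$
1-q_k(i;M)\le (N-1)e^{-\operatorname{mar}_k(M)/\tau},\qquad
q_k(i;M)\,q_k(j;M)\ge N^{-2}e^{-\operatorname{mar}_k(M)/\tau}. \tag{2.1}
$$

For a deterministic schedule $k_1,\dots,k_T$, define

$$
\mathcal F(M,\Delta)=\frac1T\sum_{t=1}^T\sum_{i,j}q_{k_t}(i;M)\,q_{k_t}(j;M)\,\langle A_{k_t,i}-A_{k_t,j},\Delta\rangle^2 .
$$

The Fisher information per round at $h$ in direction $z$ is $\mathcal F(hh^{\mathsf H},zh^{\mathsf H}+hz^{\mathsf H})/(2\tau^2)$; see [4].

Call $\Delta$ a *secant* if $\Delta=xx^{\mathsf H}-yy^{\mathsf H}$ for some $x,y\in\mathbb C^d$. The *Fisher-frame condition* of [4] is equivalent to

$$
\kappa^-\|\Delta\|_F^2\le\mathcal F(M,\Delta)\le\kappa^+\|\Delta\|_F^2 \tag{2.2}
$$

for all secants $\Delta$ and all $M\succeq0$ with $\operatorname{tr}M\le R^2$. Since $\|A_{k,i}-A_{k,j}\|_F^2\le2$, the upper inequality always holds with $\kappa^+=2$.

## 3 Sharp Margin Bounds and Their Statistical Consequences

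### 3.1 Existence of a blind channel

**Theorem 3.1 (Complex plank theorem with margins).** *Let $a_{k,i}\in\mathbb C^d$, $k\in[K]$, $i\in[N]$, be arbitrary unit vectors, and let $w_k>0$ satisfy $\sum_kw_k=1$. Let $u$ maximize $\prod_k\eta_k(x)^{w_k}$ on the unit sphere, and let $i_k$ attain $\eta_k(u)$. Then, for every $k$ and every $j\ne i_k$,*

$$
|a_{k,i_k}^{\mathsf H}u|^2-|a_{k,j}^{\mathsf H}u|^2\ \ge\ w_k\left(1-|a_{k,i_k}^{\mathsf H}a_{k,j}|\right).
$$

*In particular, every library has a unit vector $u$ with*

$$
\min_{k\in[K]}\operatorname{mar}_k(u)\ge\frac{1-\mu}{K}. \tag{3.1}
$$

### 3.2 Sharpness

Suppose that the codebook is orthonormal. Every $B\in\mathrm{St}(d,N)$ then equals $[Qv_1,\dots,Qv_N]$ for some $Q\in\mathrm{St}(d,p)$. A library can therefore be specified by a list of such frames.

Partition $[N]$ into blocks of size two, with one block of size three if $N$ is odd. On a block of size $b$, the cyclic shift has eigenvalues $e^{2\pi\mathrm ij/b}$, $0\le j<b$. Let $H$ be the block-diagonal Hermitian matrix with the same eigenvectors and with corresponding eigenvalues $\frac{2\pi}{b}\left(j-\frac{b-1}2\right)$. On each block, $e^{\mathrm iH}$ is the cyclic shift times a phase. Moreover,

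$$
\omega:=\|H\|=\begin{cases}\pi/2,&N\text{ even},\\ 2\pi/3,&N\text{ odd}.\end{cases}
$$

The *$n$-point loop through $B$* is the list of frames $Be^{\mathrm ijH/n}$, $j=1,\dots,n$.

**Theorem 3.2 (Optimal margin).** *For every orthonormal codebook and every $K\ge1$,*

$$
\frac1K\ \le\ \min_{Q_1,\dots,Q_K}\ \max_{\|u\|=1}\ \min_{k\in[K]}\operatorname{mar}_k(u)\ \le\ \frac{\omega}{K}.
$$

*The left inequality is an equality whenever $d\ge KN$.*

### 3.3 Rankings and intervals

**Theorem 3.3 (Plank theorems for projections).**

*(a) For each $k\in[K]$, let $P_{k,1},\dots,P_{k,n}$ be nonzero orthogonal projections on $\mathbb C^d$ with mutually orthogonal ranges, where $n\ge1$. Let $s_{k,1}(x)\ge\dots\ge s_{k,n}(x)$ be the sorted values of $\|P_{k,i}x\|^2$. Suppose that $\gamma_{k,1}\ge\dots\ge\gamma_{k,n}\ge0$ and $\sum_{k,i}\gamma_{k,i}=1$. Then some unit vector $u$ satisfies, for all $k$,*

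$$
s_{k,i}(u)-s_{k,i+1}(u)\ge\gamma_{k,i}-\gamma_{k,i+1}\quad(i<n),\qquad s_{k,n}(u)\ge\gamma_{k,n}.
$$

*(b) Let $P_1,\dots,P_K$ be orthogonal projections different from $0$ and $I$. Let $w_k>0$, $\sum_kw_k=1$, and $0\le\theta_k\le1-w_k$. Then some unit vector $u$ satisfies*

$$
\|P_ku\|^2\notin(\theta_k,\theta_k+w_k)\qquad\text{for all }k.
$$

The total $1$ cannot be increased in either part. For (a), take all $Kn$ ranges mutually orthogonal. For (b), take all the projections equal, so that open intervals of total length exceeding one can cover every possible value. For rank-one projections, with the ball in place of the sphere, the covering statement in (b) follows from [8, Corollary 1.6].

### 3.4 A lower bound for every library

An *adaptive schedule* chooses $k_t$ from the earlier reports and a private random seed.

**Theorem 3.4 (Loss of information).** *Fix any library of size $K$, and let $u$ satisfy (3.1).*

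*(a) For every deterministic schedule, every $r>0$ and every Hermitian $\Delta$,*

$$
\mathcal F(r^2uu^{\mathsf H},\Delta)\le4(N-1)\exp\left(-\frac{(1-\mu)r^2}{\tau K}\right)\|\Delta\|_F^2 .
$$

*Hence (2.2) forces $\kappa^-\le4(N-1)e^{-(1-\mu)\beta/K}$.*

*(b) For every adaptive schedule, every estimator $\hat h$ and every $0<r<R$,*

$$
\max_{h\in\{ru,Ru\}}\mathbb P_h\left\{\operatorname{dist}(\hat h,h)\ge\frac{R-r}2\right\}\ge\frac12\left[1-T(N-1)\exp\left(-\frac{(1-\mu)r^2}{\tau K}\right)\right].
$$

The vector $u$ depends on the library. The theorem therefore limits guarantees that hold for all channels once the library is fixed. It does not address a fixed channel probed by a freshly drawn library.

### 3.5 A matching library

Suppose that the codebook is orthonormal and $K\ge40d$. Put $L=40d$ and $n=\lfloor K/L\rfloor$. The *Haar-loop library* consists of the $n$-point loops through $L$ independent Haar frames $B^{(1)},\dots,B^{(L)}\in\mathrm{St}(d,N)$, together with $K-Ln$ arbitrary frames.

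**Theorem 3.5 (Fisher frame from Haar loops).** *With probability at least $1-2e^{-d}$, the following holds simultaneously for all $R,\tau>0$. Every schedule that uses each member of the Haar-loop library equally often satisfies (2.2) with*

$$
\kappa^-=\frac{c\,d}{(KN^2)^5}\exp\left(-\frac{C\beta\log(2N)}{K}\right).
$$

This replaces the exponent $2\beta$ in [4] by $C\beta\log(2N)/K$. The polynomial prefactor is smaller than the one in [4], so the improvement is at low temperature and large $K$.

Let $T^*(K,\beta)$ be the least $T$ for which some library of size $K$, some adaptive schedule and some estimator achieve

$$
\mathbb P_h\{\operatorname{dist}(\hat h,h)<R/4\}\ge3/4\qquad\text{whenever }R/2\le\|h\|\le R .
$$

**Corollary 3.6 (Library size versus sample size).** *For an orthonormal codebook, $K\ge40d$ and $\beta\ge1$,*

$$
\frac1{2N}\exp\left(\frac{\beta}{4K}\right)\le T^*(K,\beta)\le C(KN^2)^{10}\exp\left(\frac{C\beta\log(2N)}K\right).
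$$

*The upper bound is attained by the maximum likelihood estimator (MLE) over $\{\|x\|\le R\}$. For fixed $d$ and $N$, as $\beta\to\infty$, one has $T^*(K,\beta)\le\beta^{O(1)}$ if and only if $K=\Omega(\beta/\log\beta)$.*

## 4 Examples

**Two antennas.** Let $d=N=2$ and $\mu=0$. On the Bloch sphere a channel becomes a point $y\in S^2$, and its margin is $|n_k\cdot y|$ for a unit vector $n_k$. The zone theorem of Jiang and Polyanskii [10] says that zones covering the sphere have total angular width at least $\pi$. The value in Theorem 3.2 is therefore $\sin(\pi/2K)$. Thus the upper constant $\pi/2$ cannot be lowered in all dimensions.

**Pairwise antenna comparisons.** Let $N=2$ and compare every pair of coordinates, so that $K=\binom d2$. If all margins are at least $\delta$, the sorted values of $|u_i|^2$ are at least $0,\delta,\dots,(d-1)\delta$. Hence $K\delta\le1$. So (3.1) can be exact already in dimension about $\sqrt{2K}$.

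**Overcomplete codebooks.** For an equiangular tight frame, the gains of $y\in\mathbb C^p$ sum to $(N/p)\|y\|^2$, and $\mu^2=(N/p-1)/(N-1)$. The runner-up gain is at least the average losing gain, so the margin is at most $(1-\mu^2)\|y\|^2$. If $d\ge Kp$ and the $Q_k$ have orthogonal ranges, every unit channel has some margin at most $(1-\mu^2)/K$. Thus (3.1) is within a factor $1+\mu<2$ of optimal for these codebooks.

**The classical plank theorems.** Theorem 3.3(a) with $n=1$ and rank-one projections is Ball's theorem. To obtain Bang's theorem for a ball in $\mathbb R^D$, $D\ge2$, take anticommuting Hermitian unitaries $\Gamma_1,\dots,\Gamma_D$. For unit normals $n_k\in\mathbb R^D$, the matrices $P_k=\frac12(I+\sum_jn_{k,j}\Gamma_j)$ are projections. The point $y=(u^{\mathsf H}\Gamma_ju)_j$ lies in the unit ball, and $\|P_ku\|^2=(1+n_k\cdot y)/2$. By Theorem 3.3(b), planks covering the ball must have total width at least $2$.

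## 5 Proofs of Main Results

### 5.1 Auxiliary Lemmas

For $s\ge0$, define

$$
\psi(s)=\sup_{y\in\mathbb R}(sy-e^y)=s\log s-s,\qquad\psi(0)=0 .
$$

For $w>0$, the function

$$
D_w(m)=\psi(m+w)-\psi(m)=\int_m^{m+w}\log s\,ds
$$

is strictly increasing on $[0,\infty)$.

**Lemma 5.1 (Exchange inequality).** *Let $F(z)=\operatorname{Re}\ell_0(z)+\sum_s\alpha_s\log|\ell_s(z)|^2$ on $\mathbb C^n$, where the sum is finite, $\alpha_s>0$, and $\ell_0,\ell_s$ are complex affine functions. For $\gamma\in[0,\infty)^n$, put*

$$
J_\gamma(z)=F(z)+\sum_{i:\gamma_i>0}\gamma_i\log|z_i|^2-\|z\|^2 .
$$

*Suppose that $z^0$ maximizes $J_\gamma$ on $\mathbb C^n$ and $J_\gamma(z^0)>-\infty$. Then $m_i:=|z_i^0|^2-\gamma_i\ge0$ for all $i$. Moreover, for every $\gamma'\in[0,\infty)^n$,*

$$
\sup_zJ_{\gamma'}(z)-J_\gamma(z^0)\ \ge\ \sum_{i=1}^n\left[\psi(m_i+\gamma_i')-\psi(m_i+\gamma_i)\right].
$$

**Lemma 5.2 (Every loop passes near a tie).** *Let $B=[b_1,\dots,b_N]\in\mathrm{St}(d,N)$ and $M\succeq0$. Some member of the $n$-point loop through $B$ has margin at $M$ at most*

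$$
\frac\omega n\min\left\{\operatorname{tr}M,\ 6\max_ib_i^{\mathsf H}Mb_i\right\}.
$$

The next two lemmas concern the Haar-loop library. We write $b_{l,i}$ for the columns of $B^{(l)}$.

**Lemma 5.3 (Most loops have small gains).** *With probability at least $1-e^{-d}$, for every $M\succeq0$, at least $20d$ indices $l$ satisfy*

$$
\max_ib_{l,i}^{\mathsf H}Mb_{l,i}\le\frac{20\log(2N)}d\operatorname{tr}M .
$$

**Lemma 5.4 (Most loops detect every secant).** *With probability at least $1-e^{-d}$, for every secant $\Delta$, at least $30d$ loops satisfy*

$$
|\langle A_{k,i}-A_{k,j},\Delta\rangle|\ge c(KN^2)^{-2}\|\Delta\|_F
$$

*for all of their members $k$ and all $i\ne j$.*

The last lemma is the Fisher-frame localization theorem of [4]. It is used only for the upper bound in Corollary 3.6.

**Lemma 5.5 ([4]).** *Suppose that $0<\|h\|\le R$ and that (2.2) holds with $\kappa^->0$. Let $\rho>0$ and $\varepsilon\in(0,1)$. If*

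$$
T\ge\frac{CR^4\tau^2\,(d+\log(1/\varepsilon))}{(\kappa^-)^2\|h\|^4\rho^4},
$$

*then the MLE over $\{\|x\|\le R\}$ satisfies $\operatorname{dist}(\hat h,h)<\rho$ with probability at least $1-\varepsilon$.*

### 5.2 Proof of Theorem 3.1

**Removing the constraint.** Define

$$
\Phi(x)=\sum_kw_k\log\eta_k(x)-\|x\|^2 .
$$

Along a ray $x=rx_0$ with $\|x_0\|=1$, the dependence on $r$ is $\log r^2-r^2$, which is largest at $r=1$. Hence $u$ maximizes $\Phi$ on all of $\mathbb C^d$. The maximum is finite, because a generic vector has nonzero gains.

**Reduction to two variables.** Fix $k$ and $j\ne i_k$. Put $w=w_k$, $a=a_{k,i_k}$, $a'=a_{k,j}$ and $\lambda=1-|a^{\mathsf H}a'|$. If $\lambda=0$ there is nothing to prove. Otherwise let $E=[a,a']$. The smallest eigenvalue of $E^{\mathsf H}E$ is $\lambda$. For $z\in\mathbb C^2$, set

$$
z^0=\lambda^{-1/2}E^{\mathsf H}u,\qquad x(z)=u+\lambda^{1/2}E(E^{\mathsf H}E)^{-1}(z-z^0).
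$$

Then $E^{\mathsf H}x(z)=\lambda^{1/2}z$ and $\|x(z)-u\|\le\|z-z^0\|$. Consequently,

$$
\|x(z)\|^2\le1+2\operatorname{Re}u^{\mathsf H}(x(z)-u)+\|z-z^0\|^2=\|z\|^2-\operatorname{Re}\ell_0(z)
$$

for a complex affine function $\ell_0$, with equality at $z^0$. Freeze the winners under the other matrices by setting

$$
F(z)=\operatorname{Re}\ell_0(z)+w\log\lambda+\sum_{s\ne k}w_s\log|a_{s,i_s}^{\mathsf H}x(z)|^2 .
$$

For $\gamma=(w,0)$ and $\gamma'=(0,w)$, we obtain

$$
\max\{J_\gamma(z),J_{\gamma'}(z)\}\le\Phi(x(z))\le\Phi(u)=J_\gamma(z^0)\qquad\text{for all }z .
$$

**The exchange.** Lemma 5.1 applies with $m_1=|z_1^0|^2-w$ and $m_2=|z_2^0|^2$. It gives $m_1\ge0$ and

$$
0\ge\psi(m_1)-\psi(m_1+w)+\psi(m_2+w)-\psi(m_2)=D_w(m_2)-D_w(m_1).
$$

Thus $m_1\ge m_2$. Multiplying by $\lambda$ yields $|a^{\mathsf H}u|^2-|a'^{\mathsf H}u|^2\ge\lambda w$. Equal weights give (3.1), since each $Q_k$ preserves inner products. ∎

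### 5.3 Proof of Theorem 3.2

The lower bound is (3.1). For the upper bound, use one $K$-point loop and apply Lemma 5.2 to $M=uu^{\mathsf H}$.

If $d\ge KN$, choose all $KN$ measurement vectors orthonormal. Every unit vector then satisfies $\sum_k\operatorname{mar}_k(u)\le\sum_k\eta_k(u)\le1$, so some margin is at most $1/K$. ∎

### 5.4 Proof of Theorem 3.3

**Part (a).** Let $u$ maximize

$$
\Phi(x)=\sum_{k,i}\gamma_{k,i}\log s_{k,i}(x)-\|x\|^2,
$$

where terms with zero coefficient are omitted. As in Section 5.2, a maximizer exists, has norm one, and has finite value.

For each $k$, choose unit vectors $e_{k,1},\dots,e_{k,n}$, one from each range, with $|e_{k,i}^{\mathsf H}u|^2=s_{k,i}(u)$. For every $x$ and every permutation $\sigma$, the rearrangement inequality gives

$$
\sum_i\gamma_{k,\sigma(i)}\log|e_{k,i}^{\mathsf H}x|^2\le\sum_i\gamma_{k,i}\log s_{k,i}(x). \tag{5.1}
$$

Fix $k$, and put

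$$
z_i^0=e_{k,i}^{\mathsf H}u,\qquad x(z)=u+\sum_i(z_i-z_i^0)e_{k,i}. \tag{5.2}
$$

Then $\|x(z)\|^2=\|z\|^2+1-\|z^0\|^2$. Set

$$
F(z)=\|z^0\|^2-1+\sum_{l\ne k}\sum_i\gamma_{l,i}\log|e_{l,i}^{\mathsf H}x(z)|^2,
$$

and write $\gamma=(\gamma_{k,i})_i$. By (5.1), every permutation $\gamma'$ of $\gamma$, including $\gamma$ itself, satisfies $\sup J_{\gamma'}\le\Phi(u)=J_\gamma(z^0)$. Lemma 5.1 gives $m_i=s_{k,i}(u)-\gamma_i\ge0$, which proves the claim about $s_{k,n}$.

If $\gamma_i=\gamma_{i+1}$, the claimed gap is automatic. Otherwise put $w=\gamma_i-\gamma_{i+1}$ and exchange these two entries. Lemma 5.1 gives

$$
D_w(m_{i+1}+\gamma_{i+1})\le D_w(m_i+\gamma_{i+1}).
$$

Hence $m_i\ge m_{i+1}$, which is the claimed gap.

**Part (b).** The function $\chi_k(m)=D_{w_k}(1-w_k-m)-D_{w_k}(m)$ is strictly decreasing on $[0,1-w_k]$. Let $u$ maximize

$$
\Phi(x)=\sum_k\max\left\{w_k\log\|P_kx\|^2+\chi_k(\theta_k),\ w_k\log\|(I-P_k)x\|^2\right\}-\|x\|^2 .
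$$

Again $\|u\|=1$. For each $k$, choose unit vectors $e_{k,1},e_{k,2}$ in the ranges of $P_k$ and $I-P_k$ whose span contains $u$.

Fix $k$, use the coordinates (5.2), and put $w=w_k$ and $s=\|P_ku\|^2$. For each $l\ne k$, keep a branch that is active at $u$, and replace its squared norm by the corresponding $|e_{l,i}^{\mathsf H}x(z)|^2$. Let $F$ be the sum of these terms plus $\|z^0\|^2-1$. Then

$$
\max\left\{J_{(w,0)}(z)+\chi_k(\theta_k),\ J_{(0,w)}(z)\right\}\le\Phi(u),
$$

with equality at $z^0$.

Suppose that the first entry attains equality. Lemma 5.1 with $m=(s-w,1-s)$ gives $s\ge w$ and $\chi_k(s-w)\le\chi_k(\theta_k)$. Hence $s\ge\theta_k+w$.

Suppose that the second entry attains equality. Lemma 5.1 with $m=(s,1-s-w)$ gives $s\le1-w$ and $-\chi_k(s)\le-\chi_k(\theta_k)$. Hence $s\le\theta_k$. ∎

### 5.5 Proof of Theorem 3.4

Let $i_k$ be the winner for $u$ under $Q_k$, and put $\varepsilon=(N-1)e^{-(1-\mu)r^2/(\tau K)}$. By (2.1) and (3.1), $q_k(i_k;r^2uu^{\mathsf H})\ge1-\varepsilon$ for every $k$.

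**Part (a).** At $M=r^2uu^{\mathsf H}$,

$$
\sum_{i\ne j}q_k(i;M)q_k(j;M)\le1-q_k(i_k;M)^2\le2\varepsilon .
$$

Also $\langle A_{k,i}-A_{k,j},\Delta\rangle^2\le2\|\Delta\|_F^2$. Averaging over the schedule proves the first claim. Taking $r=R$ proves the second.

**Part (b).** Run the procedure under $ru$ and $Ru$ with the same seed and the same Gumbel variables. Given the seed, let $k_1^0,\dots,k_T^0$ be the schedule obtained when each probe $Q_k$ is answered by $i_k$.

Let $\mathcal E$ be the event that, for every $t$, rule (1.1) with channel $ru$ and matrix $Q_{k_t^0}$ returns $i_{k_t^0}$. A union bound gives $\mathbb P(\mathcal E)\ge1-T\varepsilon$. Passing from $ru$ to $Ru$ increases each winner's lead over every competitor. On $\mathcal E$, the two transcripts therefore coincide, and so do the two estimates.

Since $\operatorname{dist}(\hat h,h)\ge\big|\|\hat h\|-\|h\|\big|$, the common estimate is at distance at least $(R-r)/2$ from one of the two channels. The two error probabilities thus sum to at least $\mathbb P(\mathcal E)$. ∎

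### 5.6 Proofs of Theorem 3.5 and Corollary 3.6

**The frame bound.** Work on the events of Lemmas 5.3 and 5.4, which do not depend on $R$ or $\tau$. Fix a secant $\Delta$ and $M\succeq0$ with $\operatorname{tr}M\le R^2$. Of the $40d$ loops, at least $10d$ satisfy both conclusions. Since $n\ge K/(80d)$, Lemma 5.2 gives a member $k$ of each such loop with

$$
\operatorname{mar}_k(M)\le\frac\omega n\cdot\frac{120R^2\log(2N)}d\le\frac{CR^2\log(2N)}K .
$$

In $\mathcal F(M,\Delta)$, keep only the winner and runner-up pair of these members. By (2.1) and Lemma 5.4,

$$
\mathcal F(M,\Delta)\ge\frac{10d}{K}\cdot\frac{e^{-C\beta\log(2N)/K}}{N^2}\cdot\frac{c^2\|\Delta\|_F^2}{(KN^2)^4}.
$$

This proves Theorem 3.5.

**The sample size.** Theorem 3.4(b) with $r=R/2$ and $\mu=0$ gives the lower bound on $T^*$.

For the upper bound, fix a library satisfying Theorem 3.5. One exists because $1-2e^{-d}>0$. Lemma 5.5 with $\rho=R/4$ and $\varepsilon=1/4$ shows that any multiple $T$ of $K$ with $T\ge Cd/(\beta\kappa^-)^2$ suffices. Substituting $\kappa^-$ gives the stated bound.

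Finally, fix $d$ and $N$. If $T^*\le\beta^{O(1)}$, the lower bound forces $K=\Omega(\beta/\log\beta)$. Conversely, the upper bound is polynomial in $\beta$ when $K=\Theta(\beta/\log\beta)$, and $T^*$ is nonincreasing in $K$. ∎

## 6 Proofs of Technical Lemmas

### 6.1 Proof of Lemma 5.1

The composition of $F$ with any holomorphic curve is subharmonic or identically $-\infty$. We use the maximum principle and the three-lines theorem [16, §2.3]. The latter concerns a subharmonic function that is bounded above on the strip $0\le\operatorname{Re}\zeta\le1$. If it is at most $G_0$ on the left edge and at most $G_1$ on the right edge, then its value at $t\in[0,1]$ is at most $(1-t)G_0+tG_1$.

**Convexity in logarithmic coordinates.** Let $S=\{i:z_i^0\ne0\}$. Since $J_\gamma(z^0)$ is finite, $\gamma_i=m_i=0$ outside $S$. For $y\in\mathbb R^S$, define

$$
G(y)=\max\left\{F(z):\ |z_i|^2=e^{y_i}\ (i\in S),\ z_i=0\ (i\notin S)\right\}.
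$$

If $S$ is empty, $G$ is the constant $F(0)$. By the maximum principle in each variable, the maximum over this torus equals the maximum over the corresponding polydisc. Hence $G$ is nondecreasing in each coordinate. It is finite, because each $\ell_s$ under a logarithm is nonzero at $z^0$, so that $F$ is finite on a dense subset of $\mathbb C^S$.

Take $y,y'\in\mathbb R^S$, $t\in[0,1]$, and a point $z$ on the torus of $(1-t)y+ty'$. Consider the curve

$$
\zeta\longmapsto\left(z_i\,e^{(\zeta-t)(y_i'-y_i)/2}\right)_{i\in S},
$$

with the other coordinates zero. It is bounded on the strip, and it sends the two edges into the tori of $y$ and $y'$. The three-lines theorem gives $F(z)\le(1-t)G(y)+tG(y')$. Thus $G$ is convex.

**The supporting hyperplane.** Put $y_i^0=\log|z_i^0|^2$ for $i\in S$. Maximality of $z^0$ gives

$$
G(y)\le J_\gamma(z^0)+\sum_{i\in S}\left(e^{y_i}-\gamma_iy_i\right).
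$$

At $y^0$ the right side equals $F(z^0)$, which is at most $G(y^0)$. So this smooth function touches $G$ from above at $y^0$. The finite convex function $G$ has a subgradient there, and it must equal the gradient $(m_i)_{i\in S}$ of the smooth function. Therefore

$$
G(y)\ge\Lambda+\sum_{i\in S}m_iy_i,\qquad\Lambda:=F(z^0)-\sum_{i\in S}m_iy_i^0 . \tag{6.1}
$$

Since $G$ is nondecreasing, each $m_i$ is nonnegative.

**Changing the exponents.** Let $y\in\mathbb R^n$. By the maximum principle in the variables outside $S$, the maximum of $F$ on the full torus $\{|z_i|^2=e^{y_i},\ i\in[n]\}$ is at least $G((y_i)_{i\in S})$. By (6.1),

$$
\sup J_{\gamma'}\ge\Lambda+\sup_{y\in\mathbb R^n}\sum_i\left[(m_i+\gamma_i')y_i-e^{y_i}\right]=\Lambda+\sum_i\psi(m_i+\gamma_i').
$$

On the other hand, $e^{y_i^0}=m_i+\gamma_i$ on $S$ and $\psi(0)=0$. Hence $J_\gamma(z^0)=\Lambda+\sum_i\psi(m_i+\gamma_i)$. Subtracting proves the lemma. ∎

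### 6.2 Proof of Lemma 5.2

Let $\sigma$ denote the minimum in the statement. The gains of the frame $Be^{\mathrm i\theta H}$ are the diagonal entries of

$$
X(\theta)=e^{-\mathrm i\theta H}B^{\mathsf H}MBe^{\mathrm i\theta H}\succeq0 .
$$

The trace of $X(\theta)$ over each block is independent of $\theta$. Its trace over a union of at most two blocks is therefore at most $\sigma$.

Let $Z$ be the diagonal matrix with entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Then

$$
\frac{d}{d\theta}\left(X_{ii}-X_{jj}\right)=\langle X(\theta),\,\mathrm i(HZ-ZH)\rangle .
$$

The commutator has norm at most $2\omega$ and is supported on the blocks containing $i$ and $j$. Each gain difference is thus $2\omega\sigma$-Lipschitz in $\theta$, and so is the margin.

The gains at $\theta=1$ are those at $\theta=0$, rearranged by a permutation without fixed points. If the margin never vanished on $[0,1]$, the unique winner would be constant by continuity, which is impossible. Hence the margin vanishes at some $\theta^*\in[0,1]$.

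One of the points $0,1/n,\dots,1$ lies within $1/(2n)$ of $\theta^*$, and its margin is at most $\omega\sigma/n$. The margins at $0$ and $1$ agree, so we may take this point in the loop. ∎

### 6.3 Proof of Lemma 5.3

For a fixed unit vector $x$ and a uniform unit vector $b\in\mathbb C^d$,

$$
\mathbb E|b^{\mathsf H}x|^{2j}=\frac{j!\,(d-1)!}{(d+j-1)!}\le\frac{j!}{d^j}.
$$

Hence $\mathbb E\exp(d|b^{\mathsf H}x|^2/2)\le2$. Define the seminorm

$$
\nu(x)=\Big(\sum_{l=1}^L\max_i|b_{l,i}^{\mathsf H}x|^2\Big)^{1/2}.
$$

Independence of the frames gives $\mathbb E\exp(d\,\nu(x)^2/2)\le(2N)^L$.

Take a $1/2$-net of the unit sphere with at most $5^{2d}$ points. By Markov's inequality and a union bound, with probability at least $1-e^{-d}$ every net point satisfies

$$
\nu(x)^2\le4\log5+2+80\log(2N)\le100\log(2N).
$$

The maximum of a seminorm on the sphere is at most twice its maximum on the net. Expanding $M$ in eigenvectors, we obtain

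$$
\sum_l\max_ib_{l,i}^{\mathsf H}Mb_{l,i}\le400\log(2N)\operatorname{tr}M .
$$

At most $20d$ of the $40d$ summands can exceed $20\log(2N)\operatorname{tr}M/d$. ∎

### 6.4 Proof of Lemma 5.4

By homogeneity, it suffices to treat secants with $\|\Delta\|_F=1$. A secant has at most one positive and at most one negative eigenvalue.

**A small-ball estimate.** Let $(a,b)$ be a Haar orthonormal pair, and put $X_\Delta=a^{\mathsf H}\Delta a-b^{\mathsf H}\Delta b$. We claim that

$$
\mathbb P\{|X_\Delta|\le s\}\le2ds\qquad(s>0). \tag{6.2}
$$

The pair $e=(a+b)/\sqrt2$, $f=(a-b)/\sqrt2$ is again Haar, and $X_\Delta=2\operatorname{Re}f^{\mathsf H}\Delta e$. Given $e$, the vector $f$ is uniform on the unit sphere of $e^\perp$. So $X_\Delta$ has the law of $2\sigma_\Delta(e)\,\xi$, where $\sigma_\Delta(e)=\|(I-ee^{\mathsf H})\Delta e\|$. Here $\xi$ is independent of $e$, and its law does not depend on $\Delta$.

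Work in an eigenbasis of $\Delta$. After changing the sign of $\Delta$ if necessary, $\lambda_1\ge1/\sqrt2$ and all other eigenvalues are nonpositive. Let $P$ be the projection onto the first coordinate. Then

$$
\sigma_\Delta(e)^2=\sum_{i<j}|e_i|^2|e_j|^2(\lambda_i-\lambda_j)^2\ge\tfrac12|e_1|^2(1-|e_1|^2)=\tfrac12\sigma_P(e)^2 .
$$

Thus $\mathbb P\{|X_\Delta|\le s\}\le\mathbb P\{|X_P|\le\sqrt2s\}$.

The numbers $a_1,b_1$ are two entries of a row of a Haar unitary matrix. Hence $X_P=|a_1|^2-|b_1|^2$ is a difference of two coordinates of a uniform point in the probability simplex. For $0\le s<1$, the region $\{X_P>s\}$ is a homothetic copy of $\{X_P>0\}$ with ratio $1-s$. Therefore

$$
\mathbb P\{|X_P|\le s\}=1-(1-s)^{d-1}\le ds .
$$

The bound $ds$ is trivial for $s\ge1$. This proves (6.2).

**A net of secants.** Let $0<\delta<1$. Every unit secant can be written as $xx^{\mathsf H}-yy^{\mathsf H}$ with $\|x\|,\|y\|\le1$. Approximate $x$ and $y$ within $\delta/12$. This covers the unit secants by at most $(36/\delta)^{4d}$ Frobenius balls of radius $\delta/3$. Choosing one unit secant from each ball that contains one gives a $2\delta/3$-net. Passing to the nearest net point changes each $\langle A_{k,i}-A_{k,j},\Delta\rangle$ by at most $\sqrt2\cdot2\delta/3<\delta$.

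**The union bound.** For a fixed net point, call a loop *bad* if one of its members has a pair $i\ne j$ with $|\langle A_{k,i}-A_{k,j},\Delta\rangle|\le2\delta$. Every member of a loop is Haar distributed. By (6.2), a loop is bad with probability at most

$$
n\binom N2\cdot4d\delta\le KN^2\delta .
$$

Different loops are independent. The probability that some net point has at least $10d$ bad loops is therefore at most

$$
(36/\delta)^{4d}\,2^{40d}\,(KN^2\delta)^{10d}=\left[36^4\,2^{40}(KN^2)^{10}\delta^6\right]^d .
$$

This is at most $e^{-d}$ when $\delta=c(KN^2)^{-2}$ and $c$ is small enough. Outside this event, every unit secant has at least $30d$ loops on which all the relevant inner products exceed $\delta$ in modulus. ∎

## 7 Conclusion and Future Work

No library of $K$ probing matrices can force every unit channel closer to a tie than $(1-\mu)/K$. The obstruction is the channel with the largest product of CQIs. For orthonormal codebooks the bound is sharp, and in fixed dimension it determines the order of the library size needed for uniform recovery at low temperature.

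Three questions remain. First, we do not know whether $1-\mu$ can be replaced by $1-\mu^2$ in (3.1), which would be exact for equiangular tight frames in large dimension. Second, the two exponents in Corollary 3.6 differ by a factor of order $\log N$. Third, the exchange inequality uses complex phases in an essential way, and we do not know whether a dimension-free margin of order $1/K$ holds for real channels.
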